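# A short proof of the limit theorem for Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Staudigl (2013) showed that the value of a discounted Markov decision process with vanishing step size converges to the value of a deterministic control problem. We give an elementary proof. The setting has finitely many actions, uniformly bounded normalized increments, drifts converging locally uniformly to a Lipschitz limit, and a bounded continuous utility. We write the two values exactly as suprema over one common set. A single application of Gronwall's inequality then gives both bounds, locally uniformly in the initial state. The proof needs no weak convergence, dynamic programming, maximal inequality, or approximation of measurable controls by regular ones.

**Keywords:** Markov decision processes, Optimal control, Fluid limits, Relaxed controls

**JEL Classification Numbers:** C02, C44, C61

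## 1. Introduction

A decision maker observes a state $X_n\in\mathbb R^d$ at time $n\varepsilon$ and chooses an action $A_n$ from a finite set $\mathcal A$. The state then moves to

$$X_{n+1}=X_n+\varepsilon Z_{n+1},\qquad X_0=x,\tag{1}$$

where $Z_{n+1}$ is a bounded random vector whose conditional mean is close to $b(X_n,A_n)$. She receives utility at rate $u(X_n,A_n)$ until the next decision and discounts at rate $r>0$. Her maximal expected payoff is denoted by $V^\varepsilon(x)$. The deterministic counterpart of her problem is

$$v(x)=\sup_\alpha\int_0^\infty re^{-rt}u(y(t),\alpha(t))\,dt,\qquad \dot y=b(y,\alpha),\quad y(0)=x,$$

where $\alpha$ ranges over all measurable paths of mixed actions. Theorem 3.1 of Staudigl (2013) states that $V^\varepsilon\to v$ as $\varepsilon\to0$, under hypotheses recalled in Section 2.1.1. This paper gives a short proof of that theorem.

The obstacle is that the two problems are optimized over different objects. A strategy may depend on the observed states, but it is fixed during each period. A control ignores the states, but it may vary arbitrarily within a period. We allow both kinds of dependence and call the resulting object a *plan*. The differential equation follows the plan, while the chain draws its action from the plan's average over the current period. Optimizing over plans changes neither value, so it suffices to compare the two payoffs of one plan.

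The original proof follows the weak convergence method of Kushner and Dupuis (2001). It uses tightness in Skorohod space, weak\* compactness of controls and the Skorohod representation. Its lower bound also needs an auxiliary dynamic program and uniqueness of viscosity solutions. Bäuerle and Höfer (2023) use weak convergence for related models in continuous time. The analytic method of Barles and Souganidis (1991) rests on a comparison theorem for the limiting Bellman equation.

The closest earlier argument, and the simplest we know, is that of Gast, Gaujal and Le Boudec (2012) for population models with a finite horizon. We take from them the idea of coupling the chain with a differential equation driven by a random control. They use two auxiliary systems, one for each inequality, and prove a bound on the maximal deviation of the paths for each (their Theorems 3 and 5). Their controls are piecewise Lipschitz and are evaluated at the grid points. To reach Staudigl's theorem by that route, one must also show that regular controls approach the supremum over all measurable mixed controls. Plans remove this approximation step. They also replace the two path estimates by one bound on a first moment at a fixed time.

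Our contribution is this reduction; the other ingredients are known. Combining a martingale bound with Gronwall's inequality is the classical method for fluid limits (Kurtz, 1970; Darling and Norris, 2008). Sampling actions from a relaxed control is studied by Kim and Yang (2020, Proposition 2.1) for controls continuous in time, and by Carmona and Laurière (2025) and Jia, Ouyang and Zhang (2025) for diffusions. Averages of relaxed controls over grid cells are used in rounding schemes (Sager, Bock and Diehl, 2012). Neyman (2013) passes between mixed strategies in continuous and discrete time in finite stochastic games.

### 1.1 Examples

The two examples below explain the construction and the hypotheses. They are not used in the proof.

#### 1.1.1 Why controls are averaged

Let $d=1$, $\mathcal A=\{-1,1\}$, $Z_{n+1}=A_n$, $u(z,a)=-\min\{|z|,1\}$ and $x=0$. Consider the control that plays $1$ at rational times and mixes the two actions equally at all other times. It keeps the state at $0$, so it is optimal. For rational $\varepsilon$, evaluating it at the grid points gives $A_n=1$ for every $n$, and the chain leaves the origin at unit speed. Averaging it over each period gives fair coin tosses. Then $E|X_n|\le\varepsilon\sqrt n$, which tends to zero on bounded intervals of real time.

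#### 1.1.2 Why the utility must be continuous

Let $d=1$, with a single action, $Z_{n+1}=\varepsilon$ and $u=\mathbf 1_{(0,\infty)}$. The limiting drift is $b=0$, so $v(0)=0$. The chain started at $0$ is $X_n=n\varepsilon^2$, so $V^\varepsilon(0)=e^{-r\varepsilon}\to1$.

## 2. Problem formulation

Throughout, $\varepsilon\in(0,1)$, $\|\cdot\|$ is the Euclidean norm, and $\Delta(\mathcal A)$ is the set of probability vectors on $\mathcal A$. Every function $h(z,a)$ of a state and an action is extended to $p\in\Delta(\mathcal A)$ by $h(z,p)=\sum_a p(a)h(z,a)$.

### 2.1 The discrete problem

For each $a\in\mathcal A$, let $\mu_a^\varepsilon(\cdot|z)$ be a Borel probability kernel on $\mathbb R^d$. A *strategy* is a sequence $\sigma=(\sigma_n)_{n\ge0}$ of Borel maps $\sigma_n:(\mathbb R^d)^{n+1}\to\Delta(\mathcal A)$. Given the past, $A_n$ is drawn from $\sigma_n(X_0,\dots,X_n)$. Then $Z_{n+1}$ is drawn from $\mu^\varepsilon_{A_n}(\cdot|X_n)$, and the state is updated by (1).

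Write $E_x^\sigma$ for the resulting expectation and $\mathcal F_n$ for the $\sigma$-field generated by $X_0,\dots,X_n$. With $\lambda_\varepsilon=e^{-r\varepsilon}$, the payoff and the value are

$$U^\varepsilon(x,\sigma)=E_x^\sigma\sum_{n=0}^\infty(1-\lambda_\varepsilon)\lambda_\varepsilon^n\,u(X_n,A_n),\qquad V^\varepsilon(x)=\sup_\sigma U^\varepsilon(x,\sigma).\tag{2}$$

#### 2.1.1 Standing hypotheses

The drift of the chain is $b^\varepsilon(z,a)=\int \zeta\,\mu_a^\varepsilon(d\zeta|z)$.

**Assumption 2.1.** *As $\varepsilon\to0$, the drifts $b^\varepsilon$ converge uniformly on compact sets to a function $b$. Each $b(\cdot,a)$ is Lipschitz with constant $L$.*

**Assumption 2.2.** *There is a constant $M$ such that all the measures $\mu_a^\varepsilon(\cdot|z)$ are supported in $\{\zeta:\|\zeta\|\le M\}$.*

In particular, $\|b^\varepsilon\|\le M$ and $\|b\|\le M$.

**Assumption 2.3.** *Each $u(\cdot,a)$ is continuous, and $|u|\le M_u$ for some constant $M_u$.*

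Staudigl's Assumptions 2.1–2.4 contain these conditions. He also requires Lipschitz continuity of $b^\varepsilon$, which we do not use, and a variance bound, which follows from Assumption 2.2. Finally, he takes $u$ to be Hölder continuous:

$$|u(z,a)-u(z',a)|\le M_u\|z-z'\|^\gamma.\tag{3}$$

We use (3) only to obtain a rate. His stated range $\gamma\in[0,1]$ includes $\gamma=0$, where inequality (3) alone does not imply continuity. Our proof covers this endpoint for continuous $u$. For discontinuous $u$ the conclusion can fail, by Example 1.1.2.

### 2.2 The limit problem

Let $\mathcal S$ be the set of Borel maps $\alpha:\mathbb R_+\to\Delta(\mathcal A)$, called *controls*. Allowing Lebesgue measurable maps changes nothing, since each agrees almost everywhere with a Borel map. As $b$ is bounded and Lipschitz, Picard iteration converges to the unique solution of

$$y_x(t,\alpha)=x+\int_0^t b(y_x(s,\alpha),\alpha(s))\,ds.\tag{4}$$

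The payoff and the value are

$$U(x,\alpha)=\int_0^\infty re^{-rt}u(y_x(t,\alpha),\alpha(t))\,dt,\qquad v(x)=\sup_{\alpha\in\mathcal S}U(x,\alpha).\tag{OC}$$

## 3. The main result

**Theorem 3.1.** *Under Assumptions 2.1–2.3, $V^\varepsilon\to v$ as $\varepsilon\to0$, uniformly on compact subsets of $\mathbb R^d$.*

The proof is in Section 5. We first express $V^\varepsilon$ and $v$ as suprema over plans. Section 5.1 bounds the mean distance between the chain and the solution of (4), uniformly over plans. Section 5.2 converts this into a bound on the payoffs. Beyond basic facts about integrals and conditional expectations, we use only Gronwall's inequality in the following form: if $g:[0,T]\to\mathbb R_+$ is bounded and measurable, and $g(t)\le c+L\int_0^t g(s)\,ds$ on $[0,T]$, then $g(t)\le ce^{Lt}$ on $[0,T]$.

The same estimates give a rate, of the form obtained for deterministic schemes by Capuzzo-Dolcetta and Ishii (1984).

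**Corollary 3.2.** *Suppose that Assumptions 2.1–2.3 hold, and that (3) holds with $\gamma\in(0,1]$. Put $\beta_\varepsilon=\sup_{z,a}\|b^\varepsilon(z,a)-b(z,a)\|$. For every $\theta\in(0,\gamma]$ with $\theta L<r$, there is a constant $C$, independent of $\varepsilon$, such that*

$$\sup_{x\in\mathbb R^d}|V^\varepsilon(x)-v(x)|\le C(\sqrt\varepsilon+\beta_\varepsilon)^\theta.$$

## 4. Conclusion

Once the two problems are posed over the same set, the limit theorem follows from a basic fluid limit estimate. The randomness used to implement a mixed control is absorbed into the noise of the chain and needs no separate treatment.

The proof also shows how to use a solution of the limit problem. Given any $\alpha\in\mathcal S$, draw the actions independently from the averages of $\alpha$ over successive periods. The payoff of this strategy converges to $U(x,\alpha)$, so a nearly optimal control yields nearly optimal strategies for small $\varepsilon$. We do not address the extensions to games and jump-diffusion limits proposed by Staudigl (2013).

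## 5. Proofs

Fix $\varepsilon$ and $x$. Put $I_n=[n\varepsilon,(n+1)\varepsilon)$, and let $\hat X(t)=X_n$ for $t\in I_n$.

A *plan* is a sequence $\pi$ of Borel maps $\pi_n:I_n\times(\mathbb R^d)^{n+1}\to\Delta(\mathcal A)$. It defines a strategy and a random control by

$$\sigma^\pi_n(x_0,\dots,x_n)=\frac1\varepsilon\int_{I_n}\pi_n(t,x_0,\dots,x_n)\,dt,\qquad \alpha^\pi(t)=\pi_n(t,X_0,\dots,X_n)\quad(t\in I_n).$$

Every strategy equals $\sigma^\pi$ for a plan whose maps ignore $t$. Every control equals $\alpha^\pi$ for a plan whose maps ignore the states. Moreover, for any plan, every realization of $\alpha^\pi$ lies in $\mathcal S$ and so earns at most $v(x)$. Therefore

$$V^\varepsilon(x)=\sup_\pi U^\varepsilon(x,\sigma^\pi),\qquad v(x)=\sup_\pi E_x^{\sigma^\pi}U(x,\alpha^\pi).\tag{5}$$

Now fix a plan, and write $\sigma=\sigma^\pi$, $\alpha=\alpha^\pi$, $E=E_x^\sigma$ and $Y(t)=y_x(t,\alpha)$. The process $Y$ is jointly measurable in time and the sample point, because its Picard iterates are. Given $\mathcal F_n$, the action $A_n$ has law $\varepsilon^{-1}\int_{I_n}\alpha(t)\,dt$. Hence, for every bounded Borel function $h$,

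$$E[h(X_n,A_n)\mid\mathcal F_n]=\frac1\varepsilon\int_{I_n}h(\hat X(t),\alpha(t))\,dt.\tag{6}$$

We apply this identity first to the drift and then to the utility.

### 5.1 Convergence of interpolated processes

Let $R\ge\|x\|$ and $T>0$. Up to time $T$, both $\hat X$ and $Y$ stay almost surely in the ball $B=\{z:\|z\|\le R+MT\}$. Set

$$\delta_\varepsilon=\sup_{z\in B,\,a\in\mathcal A}\|b^\varepsilon(z,a)-b(z,a)\|,\qquad \rho_\varepsilon=\big(2M\sqrt{\varepsilon T}+T\delta_\varepsilon\big)e^{LT}.$$

For fixed $R$ and $T$, Assumption 2.1 gives $\rho_\varepsilon\to0$.

**Lemma 5.1.** *For every plan and every $t\in[0,T]$, we have $E\|\hat X(t)-Y(t)\|\le\rho_\varepsilon$.*

*Proof.* Let

$$\xi_k=X_{k+1}-X_k-\int_{I_k}b^\varepsilon(\hat X(s),\alpha(s))\,ds.$$

By (6), the integral equals $\varepsilon E[b^\varepsilon(X_k,A_k)\mid\mathcal F_k]=E[X_{k+1}-X_k\mid\mathcal F_k]$. Thus $\xi_k$ is $\mathcal F_{k+1}$-measurable, $E[\xi_k\mid\mathcal F_k]=0$, and

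$$E\|\xi_k\|^2\le E\|X_{k+1}-X_k\|^2\le M^2\varepsilon^2.$$

In particular the $\xi_k$ are orthogonal in $L^2$, so $E\|\sum_{k<n}\xi_k\|\le M\varepsilon\sqrt n$.

For $t\in I_n\cap[0,T]$, equation (4) gives

$$\hat X(t)-Y(t)=\sum_{k<n}\xi_k+\big[Y(n\varepsilon)-Y(t)\big]+\int_0^{n\varepsilon}\big[b^\varepsilon(\hat X(s),\alpha(s))-b(Y(s),\alpha(s))\big]ds.$$

The first term has mean norm at most $M\varepsilon\sqrt n\le M\sqrt{\varepsilon T}$. The second has norm at most $M\min\{\varepsilon,T\}\le M\sqrt{\varepsilon T}$. The integrand in the third has norm at most $\delta_\varepsilon+L\|\hat X(s)-Y(s)\|$. So $g(t)=E\|\hat X(t)-Y(t)\|$, which is bounded on $[0,T]$, satisfies

$$g(t)\le 2M\sqrt{\varepsilon T}+T\delta_\varepsilon+L\int_0^t g(s)\,ds.$$

Gronwall's inequality completes the proof. □

### 5.2 Convergence of values

*Proof of Theorem 3.1.* Let $w(t)=re^{-rt}$. On each $I_n$, let $w_\varepsilon$ equal the average of $w$ over $I_n$, which is $(1-\lambda_\varepsilon)\lambda_\varepsilon^n/\varepsilon$. By (2) and (6),

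$$U^\varepsilon(x,\sigma)=E\int_0^\infty w_\varepsilon(t)\,u(\hat X(t),\alpha(t))\,dt.$$

Since $w$ is decreasing,

$$\int_0^\infty|w_\varepsilon-w|\,dt\le\varepsilon\sum_{n\ge0}\big[w(n\varepsilon)-w((n+1)\varepsilon)\big]=r\varepsilon.$$

Consequently

$$|U^\varepsilon(x,\sigma)-EU(x,\alpha)|\le M_ur\varepsilon+\int_0^\infty w(t)\,E\big|u(\hat X(t),\alpha(t))-u(Y(t),\alpha(t))\big|\,dt.\tag{7}$$

Let $\eta>0$. As $u$ is bounded and uniformly continuous on $B\times\mathcal A$, there is a constant $K$, depending only on $u$, $B$ and $\eta$, such that

$$|u(z,a)-u(z',a)|\le\eta+K\|z-z'\|\qquad(z,z'\in B,\ a\in\mathcal A).$$

The same bound holds for mixed actions. By Lemma 5.1, the part of the integral in (7) over $[0,T]$ is at most $\eta+K\rho_\varepsilon$. The remaining part is at most $2M_ue^{-rT}$. These bounds hold for every plan and every $x$ with $\|x\|\le R$, so (5) yields

$$\sup_{\|x\|\le R}|V^\varepsilon(x)-v(x)|\le M_ur\varepsilon+\eta+K\rho_\varepsilon+2M_ue^{-rT}.$$

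Let $\varepsilon\to0$, and then let $\eta\to0$ and $T\to\infty$. □

*Proof of Corollary 3.2.* Lemma 5.1 with $T=t$ gives, for every $x$ and every plan,

$$E\|\hat X(t)-Y(t)\|\le(\sqrt\varepsilon+\beta_\varepsilon)(2M\sqrt t+t)e^{Lt}.$$

By (3) and the bound on $u$,

$$|u(z,a)-u(z',a)|\le M_u\min\{2,\|z-z'\|^\gamma\}\le2M_u\|z-z'\|^\theta.$$

Insert this in (7) and apply Jensen's inequality to $s\mapsto s^\theta$. Using (5) and $\varepsilon\le(\sqrt\varepsilon+\beta_\varepsilon)^\theta$, we obtain the claim with

$$C=M_ur\Big(1+2\int_0^\infty(2M\sqrt t+t)^\theta e^{-(r-\theta L)t}\,dt\Big),$$

which is finite because $\theta L<r$. □
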